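# A Sharp Worst-Case Threshold on the Number of Processors for Asymptotic Parallel Selection with Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic parallel selection (APS) procedure of Luo, Hong, Nelson and Wu (2015) eliminates simulated alternatives on the basis of whichever replications have finished. It is known to be valid as the indifference-zone parameter $\delta$ tends to zero with the number $k$ of alternatives and the number $m$ of processors held fixed. We let both numbers grow. We assume an indifference zone, variances bounded above and away from zero, and uniformly square-integrable noise. The first-stage sample size must be of larger order than $m$ and must exceed $\log k/(2\log(1/\delta))$ by a constant factor. Replication times are arbitrary.

In terms of an explicit *load* $\rho$, we prove that the guarantee holds for every behavior of $k$ if $\rho\to0$, and that the probability of correct selection tends to one if $k\to\infty$ and $\limsup\rho<1$. The constant one is sharp. Consider the slippage configuration with identically distributed inferior alternatives that are at least as variable as the best, and a first stage of size $o(\delta^{-2}\log k)$. If $k\to\infty$ and $\liminf\rho>1$, some replication times then drive the probability of correct selection to zero. For normal outputs with common variance $\sigma^2$, the critical number of processors is $\sigma\log k/(\delta\sqrt{2\log(1/\delta)})$. Examples show that neither first-stage condition can be dropped.

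*Keywords:* ranking and selection; parallel simulation; completion-time bias; asymptotic validity; zero–one law.

## 1. Introduction

Many design problems in operations research come down to choosing, from a finite list, the alternative with the best mean performance, where the means can only be estimated by simulation. When the list is long, such a ranking-and-selection (R&S) problem is solved on many processors. Replications then finish out of order, and those that have finished need not be representative. In a queueing simulation, for example, a congested run may both take longer to execute and report a larger delay.

The APS procedure of Luo et al. (2015) uses all finished replications despite this bias. Their Theorem 1 concerns independent outputs with finite variances, where the best mean exceeds the others by at least $\delta$. It states that the probability of correct selection (PCS) is asymptotically at least $1-\alpha$ as $\delta\to0$, provided that the first-stage sample size satisfies $n_0\to\infty$ and $\delta^2n_0\to0$. In that limit $k$ and $m$ are constants, although the procedure is intended for problems in which both are large. *How large may $k$ and $m$ be, relative to $1/\delta$, before the guarantee is lost?*

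The answer comes from comparing two effects. A larger $k$ widens the continuation region, but it also produces an inferior alternative with an unusually favorable sample. The widening is the stronger of these, and it leaves a margin. A larger $m$ allows more extreme observations to remain unfinished, and their absence uses up that margin. We call the ratio of the worst-case bias to the margin the *load*, and we show that it determines when APS is valid.

Three lines of earlier work are relevant. The first concerns validity in R&S. The triangular region goes back to Paulson (1964) and Fabian (1974), and Kim and Nelson (2006) used the regime $\delta\to0$ for procedures that update variances. Dong and Zhu (2017) and Cho and Kallus (2026) study other asymptotic regimes for non-normal outputs. Later parallel procedures avoid completion-order bias by design. Ni et al. (2017) restore the input order and obtain a finite-sample guarantee for normal outputs, and Zhong and Hong (2022) assign whole groups of alternatives to single processors; see Fan et al. (2024) for a review. To our knowledge, Theorem 1 of Luo et al. (2015) remains the strongest validity result for APS, and it is the closest predecessor of this paper.

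The second line concerns the bias caused by outcome-dependent delays. Heidelberger (1988), Glynn and Heidelberger (1991) and Reia and Fontanari (2026) analyze this bias in estimation. Lancewicki et al. (2021) and Han (2026) bound the regret of bandit algorithms with bounded rewards and reward-dependent delays.

The third line supplies our tools. The largest bias obtainable by deleting a small fraction of a sample is the subject of *resilience* (Steinhardt et al. 2018); Altschuler et al. (2019) treat selection under contamination. We express this bias through the variational formula of Rockafellar and Uryasev (2000). The idea that the sample variance pays for outliers comes from the theory of self-normalized deviations (Shao 1997).

We make three contributions, all for the unmodified APS procedure and under the assumptions of §2.1.

1. Theorem 1 proves validity with $k$ and $m$ growing, with no moments beyond the second and no condition on the replication times. It contains the theorem of Luo et al. and removes their condition $\delta^2n_0\to0$.
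2. Theorem 2 gives converses in the slippage configuration with a short first stage. For $k\to\infty$ and identically distributed inferior alternatives at least as variable as the best, the worst-case PCS jumps from one to zero at load one. For $k=2$, validity under all replication times requires a vanishing load.
3. Proposition 1 shows that both of our conditions on $n_0$ are needed, the second with its constant.

We define the load in §2, prove validity in §3, and prove the converses in §4. In §5 we compute the critical number of processors for several output distributions, and §6 concludes.

## 2. The Bias of the Output Sequence

### 2.1. The Procedure and the Asymptotic Regime

Let $X_{il}$ be the output of the $l$th replication of alternative $i$ in the input sequence, and let $\Gamma_{il}$ be its running time. Write $[r]=\{1,\dots,r\}$ and $x_+=\max\{x,0\}$.

**Procedure 1** (APS; Luo et al. 2015).

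*Step 0. Setup.* Choose $\alpha$ with $1/k<1-\alpha<1$, $\delta>0$ and $n_0\ge2$. Put $a=\log[(k-1)/(2\alpha)]$.

*Step 1. Sampling.* Queue the replications of the surviving alternatives in round-robin order, closing each cycle with a phantom job of zero length. Whenever one of the $m$ processors is free, it takes the job at the head of the queue.

*Step 2. Elimination.* Stage $r$ occurs when the $r$th phantom job is taken. Let $F_{ir}\subset[r]$ index the finished replications of a surviving alternative $i$, let $N_{ir}=|F_{ir}|$, and let $\bar Y_i$ and $S_i^2$ be their sample mean and variance. Alternative $j$ eliminates $i$ if $N_{ir},N_{jr}\ge n_0$ and
$$
\bar Y_j-\bar Y_i>\Big[\frac a\delta\Big(\frac{S_i^2}{N_{ir}}+\frac{S_j^2}{N_{jr}}\Big)-\frac\delta2\Big]_+ .
$$

*Step 3. Stopping Rule.* When only one alternative survives, select it.

This is the original elimination rule divided by its precision factor, so it also makes sense when the sample variances vanish. Simultaneous completions are recorded in order of dispatch. Every unfinished replication occupies a processor, so whenever $1$ and $j$ both survive,
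$$
(r-N_{1r})+(r-N_{jr})\le m. \tag{1}
$$

All limits are taken as $\delta\to0$ with $\alpha$ fixed. The integers $k,m,n_0$ and all distributions may depend on $\delta$.

**Assumption 1.** We have $X_{il}=\mu_i+\sigma_i\xi_{il}$, where the $\xi_{il}$ are independent, are identically distributed in $l$, and have mean $0$ and variance $1$. Moreover, $\mu_1-\mu_j\ge\delta$ for $j\ge2$, all $\sigma_i$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and
$$
\omega(x):=\sup_{\delta,i}\mathbb E\big[\xi_{i1}^2\mathbf 1\{|\xi_{i1}|>x\}\big]\to0\quad\text{as }x\to\infty .
$$
The times $\Gamma_{il}$ are positive and finite, and may depend on each other and on all outputs in any way.

**Assumption 2.** (a) $n_0/m\to\infty$. (b) $\liminf\, 2n_0\log(1/\delta)/\log k>1$.

The same freedom in the replication times is allowed by Luo et al. (2015, Theorem 1 and Remark 4). Note that $a$ is bounded away from zero, that $a=\log k+O(1)$, and that $k\le3e^a$.

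If alternative 1 is never eliminated, it is selected almost surely. Indeed, for fixed $\delta$, the strong law and $\max_{l\le r}X_{il}^2=o(r)$ give $\bar Y_i\to\mu_i$ and $S_i^2/N_{ir}\to0$ for any alternative that survives forever. It therefore suffices to study the elimination of alternative 1.

### 2.2. The Load

We orient the noise so that positive values are harmful: $\zeta_{1l}=-\xi_{1l}$ and $\zeta_{jl}=\xi_{jl}$ for $j\ge2$. For $F\subset[r]$, let $\bar\zeta_i(F)$ and $s_i^2(F)$ be the sample mean and variance of $\{\zeta_{il}:l\in F\}$. Put
$$
L=\frac a{\delta^2},\qquad t=\frac rL,\qquad A_i(r,F)=\frac t\delta\,\bar\zeta_i(F)=\frac r{|F|}\cdot\frac\delta a\sum_{l\in F}\zeta_{il}.
$$
We omit the arguments when they are clear. A pair $(r,F)$ is *admissible* if $F\subset[r]$, $|F|\ge n_0$ and $r-|F|\le m$. Every sample used in a comparison is admissible. By Assumption 2(a), $r/|F|\to1$ uniformly over admissible pairs.

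Consider a comparison of $1$ and $j$ at stage $r$, and define
$$
\Delta_r=\frac t\delta(\bar Y_1-\bar Y_j),\qquad B_r=\Big(\frac{r\sigma_1^2s_1^2}{N_{1r}}+\frac{r\sigma_j^2s_j^2}{N_{jr}}-\frac t2\Big)_+ .
$$
Then $j$ eliminates $1$ if $\Delta_r<-B_r$, and $1$ eliminates $j$ if $\Delta_r>B_r$. We have $\Delta_r\ge t-\sigma_1A_1-\sigma_jA_j$, with equality if $\mu_1-\mu_j=\delta$. Hence $j$ can eliminate $1$ only if
$$
\sigma_1A_1+\sigma_jA_j>\max\{t,\ t/2+\sigma_1^2s_1^2+\sigma_j^2s_j^2\}. \tag{2}
$$

The bias caused by withholding a fraction $\varepsilon$ of the observations is measured by
$$
\psi_i(\varepsilon)=\inf_{q\ge0}\{\varepsilon q+\pi_i(q)\},\qquad \pi_i(q)=\mathbb E(-\zeta_{i1}-q)_+ .
$$
For small $\varepsilon$, this is $\varepsilon$ times a conditional value-at-risk. It refers to the upper tail of the best alternative and to the lower tail of an inferior one. The function $\psi_i$ is concave and nondecreasing, with $\psi_i(0)=0$. The infimum is attained for $\varepsilon>0$; for $\varepsilon=0$ we take $q=\infty$, with $0\cdot\infty=0$. Since $\pi_i(q)\le\omega(q)/q$, choosing $q$ to be a small multiple of $\varepsilon^{-1/2}$ shows that
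$$
\sup_{\delta,i}\psi_i(\varepsilon)=o(\sqrt\varepsilon)\quad\text{as }\varepsilon\to0. \tag{3}
$$

Let $\nu_j=\sigma_1^2+\sigma_j^2$ and $U_j(t)=(\nu_j-t/2)_+$. Define the *bias* and the *margin* by
$$
D_j(t)=\frac t\delta\max_{\substack{d,e\ge0\\ d+e\le m}}\Big\{\sigma_1\psi_1\Big(\frac d{tL}\Big)+\sigma_j\psi_j\Big(\frac e{tL}\Big)\Big\},\qquad
G_j(t)=t+U_j(t)-\sigma_j\sqrt{2t},
$$
where $d$ and $e$ are real. The three terms of $G_j$ are the drift, the boundary, and the largest fluctuation among about $e^a$ competitors. The *load* is
$$
\rho=\max_{j\ge2}\ \sup_{t>0}\ \frac{D_j(t)}{G_j(t)} .
$$
We write $\rho^\circ\le\rho$ for the same quantity with $e=0$.

For $t\le2\nu_j$ we have $G_j(t)=\sigma_1^2+(\sigma_j-\sqrt{t/2})^2$, and this expression is a lower bound for larger $t$. In particular $G_j\ge\sigma_-^2$. By concavity, $D_j(t)$ is nondecreasing and $D_j(t)/t$ is nonincreasing. Since $G_j$ decreases on $(0,2\sigma_j^2]$ and $G_j(t)/t$ increases on $[2\nu_j,\infty)$, the supremum over $t$ is attained in $[2\sigma_j^2,2\nu_j]$. Together with (3), this shows that
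$$
m=O(a)\ \Longrightarrow\ \rho\to0. \tag{4}
$$
Concavity also gives, whenever $d'+e'\le(1+2\eta)m$ and $\eta>0$,
$$
\frac t\delta\Big\{\sigma_1\psi_1\Big(\frac{d'}{tL}\Big)+\sigma_j\psi_j\Big(\frac{e'}{tL}\Big)\Big\}\le(1+2\eta)\rho\,G_j(t). \tag{5}
$$

## 3. Validity with Many Alternatives and Many Processors

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\rho\to0$, then $\liminf\mathrm{PCS}\ge1-\alpha$, whatever the behavior of $k$.*

*(b) If $k\to\infty$ and $\limsup\rho<1$, then $\mathrm{PCS}\to1$.*

**Remark 1.** Suppose that $k$, $m$, the positive variances and the noise distributions are fixed. Then $\omega(x)\to0$ automatically, Assumption 2 reduces to $n_0\to\infty$, and $\rho\to0$ by (4). Thus part (a) contains Theorem 1 of Luo et al. (2015). More generally, (4) shows that $m=O(\log k)$ satisfies the load condition for every noise distribution allowed by Assumption 1.

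**Remark 2.** The proof of part (b) does not use independence across alternatives, so that part allows common random numbers. Both parts use $m$ only through (1). Suppose the queue is made to wait whenever a dispatch would give one alternative more than $\bar m$ unfinished replications. Then Theorem 1 holds on any number of processors, with $2\bar m$ in place of $m$.

The proof occupies the next two subsections. Below, $c$ and $C$ are positive constants that do not depend on $\delta,i,r$ or $F$, and "with high probability" means with probability tending to one.

### 3.1. Bounds on the Finished Samples

All bounds in this subsection hold simultaneously over sets $F$. This is why no condition on the replication times is needed.

**Lemma 1** (Sample Variances). *For each $\eta\in(0,1)$ there are $c,C$ with the following property. For every $i$ and $n$, with probability at least $1-Ce^{-cn}$, all $r\ge n$ and all $F\subset[r]$ with $|F|\ge(1-c)r$ satisfy*
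$$
s_i^2(F)\ge1-\eta,\qquad \sum_{l\in F}\zeta_{il}^2\le8|F|\big(1+s_i^2(F)\big). \tag{6}
$$

*Proof.* Let $\varphi$ clip its argument to $[-x,x]$. The standard deviation of $\varphi(\zeta_{i1})$ is at least $1-\sqrt{\omega(x)}$, so we may fix $x$ such that its variance is at least $1-\eta/2$. Also $\mathbb P(|\zeta_{i1}|\le2)\ge3/4$.

Apply Hoeffding's inequality to the averages over $[r]$ of $\varphi(\zeta_{il})$, $\varphi(\zeta_{il})^2$ and $\mathbf 1\{|\zeta_{il}|\le2\}$, and sum over $r\ge n$. Except with probability $Ce^{-cn}$, all these averages are within a prescribed small distance of their means. Deleting a fraction $c$ of the terms changes them by $O(c)$. For small $c$, therefore, the clipped values indexed by $F$ have sample variance at least $1-\eta$, and at least half of the indices in $F$ have $|\zeta_{il}|\le2$.

Clipping reduces all pairwise distances, and hence the sample variance. This gives the first inequality. Next, $\frac12(|\bar\zeta_i|-2)_+^2\le s_i^2$, so $\bar\zeta_i^2\le8+4s_i^2$. The second inequality follows from $\sum_F\zeta_{il}^2\le|F|(s_i^2+\bar\zeta_i^2)$. ∎

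**Lemma 2** (Sample Means). *Fix $i$, $q\in[0,\infty]$ and $b,\lambda,z>0$, and put $\kappa=\mathbb E[\zeta_{i1}^2\exp\{\lambda\min(\delta(\zeta_{i1})_+,b)\}]$. With probability at least $1-e^{-za}$, every $(r,F)$ that satisfies (6) also satisfies, with $d=r-|F|$,*
$$
\frac{|F|}rA_i(r,F)\le\frac t\delta\Big(\pi_i(q)+\frac{qd}r\Big)+\frac{t\lambda\kappa}2+\frac z\lambda+\frac{2t}b\big(1+s_i^2(F)\big). \tag{7}
$$

*Proof.* Let $y_l=\max\{\min(\zeta_{il},b/\delta),-q\}$. Then $\mathbb Ey_l\le\pi_i(q)$ and $|y_l|\le|\zeta_{il}|$. The inequality $e^x\le1+x+x^2e^{x_+}/2$ gives
$$
\mathbb Ee^{\lambda\delta y_l}\le\exp\{\lambda\delta\pi_i(q)+\lambda^2\delta^2\kappa/2\}.
$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-za}$,
$$
\sum_{l\le r}y_l\le r\pi_i(q)+\frac{r\lambda\delta\kappa}2+\frac{za}{\lambda\delta}\quad\text{for all }r.
$$
Now $\zeta_{il}\le y_l+(\zeta_{il}-b/\delta)_+\le y_l+\delta\zeta_{il}^2/(4b)$, and each of the $d$ omitted terms $y_l$ is at least $-q$. Hence
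$$
\sum_{l\in F}\zeta_{il}\le\sum_{l\le r}y_l+dq+\frac\delta{4b}\sum_{l\in F}\zeta_{il}^2 .
$$
Apply (6) and multiply by $\delta/a$. ∎

We now treat early, intermediate and late stages separately, under Assumptions 1 and 2.

**Lemma 3** (Early Stages). *Fix $K,\eta>0$. With high probability, $A_i\le\eta(1+s_i^2)$ for all $i$ and all admissible pairs with $r\le Ka$.*

*Proof.* Choose $\gamma\in(0,1/3)$ such that $\liminf2(1-3\gamma)n_0\log(1/\delta)/\log k>1$, and let $x=1/(\delta\log(1/\delta))$. By Chebyshev's inequality, $\mathbb P(\zeta_{il}>x)\le x^{-2}$. Consider the event that, for some $i$ and some $r\ge n_0$, at least $(1-2\gamma)r$ of $\zeta_{i1},\dots,\zeta_{ir}$ exceed $x$. For small $\delta$, its probability is at most
$$
k\sum_{r\ge n_0}2^rx^{-2(1-2\gamma)r}\le2k\,\delta^{2(1-3\gamma)n_0}\to0 .
$$
Outside this event, since $m\le\gamma r$, every admissible $F$ contains at least $\gamma|F|$ indices with $\zeta_{il}\le x$. Thus $\gamma(\bar\zeta_i-x)_+^2\le s_i^2$. As $t\le K\delta^2$, we obtain $A_i\le K\delta(x+s_i/\sqrt\gamma)=o(1)(1+s_i^2)$. ∎

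For given $\eta$, let $t'$ be $t$ rounded up to a multiple of $\eta$, and let $d'$ be $d=r-|F|$ rounded up to a multiple of $\eta m$. In particular, $d'=0$ if $d=0$.

**Lemma 4** (Intermediate Stages). *Suppose that $k\to\infty$. Fix $T>0$ and $\eta\in(0,1)$, and put $z_1=\eta$ and $z_j=1+\eta$ for $j\ge2$. There is a constant $K$ such that, with high probability, all $i$ and all admissible pairs with $Ka\le r\le TL$ satisfy $s_i^2\ge1-\eta$ and*
$$
A_i\le(1+\eta)\Big\{\sqrt{2z_it'}+\frac{t'}\delta\psi_i\Big(\frac{d'}{t'L}\Big)+\eta(1+s_i^2)\Big\}. \tag{8}
$$

*Proof.* Take $K=2/c$, with $c$ from Lemma 1. Since $kCe^{-2a}\to0$, (6) holds with high probability for all $i$ and all the pairs in question.

For each of the boundedly many values of $(t',d')$, apply Lemma 2 with $z=z_i$, $\lambda=\sqrt{2z_i/t'}$, $b=2T/\eta$, and $q$ attaining $\psi_i(d'/(t'L))$. The total failure probability is at most $C(e^{-\eta a}+ke^{-(1+\eta)a})\to0$. Uniformly in $i$,
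$$
\kappa\le e^{\lambda\sqrt\delta}+e^{\lambda b}\omega(\delta^{-1/2})\to1 .
$$
The first term on the right of (7) is at most $(t'/\delta)\psi_i(d'/(t'L))$. The next two sum to at most $\frac12(1+\kappa)\sqrt{2z_it'}$, and the last is at most $\eta(1+s_i^2)$. Since $r/|F|\to1$, (8) follows. ∎

**Lemma 5** (Late Stages). *If $\limsup\rho<1$, then, whatever the behavior of $k$,*
$$
\lim_{T\to\infty}\limsup_{\delta\to0}\mathbb P\{\text{alternative 1 is eliminated at a stage }r>TL\}=0 .
$$

*Proof.* Fix a small $\eta$, and let $T\ge\max\{1,4\sigma_+^2\}$, so that $G_j(T)\le T$. Since $kCe^{-cTL}\to0$, (6) holds with high probability for all $i$ and all admissible pairs with $r>TL$.

Let $t_h=2^hT$ for $h\ge1$. For each $i$, $h$ and $d'$, apply Lemma 2 with
$$
b=\frac{t_h}\eta,\qquad\lambda=\frac{\log t_h}{2b},\qquad z=\eta^2\log t_h,
$$
and $q$ attaining $\psi_i(d'/(TL))$. Because $a$ is bounded away from zero, the total failure probability is at most
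$$
k\Big(2+\frac1\eta\Big)\sum_{h\ge1}(2^hT)^{-\eta^2a}\le C\big(eT^{-\eta^2}\big)^a ,
$$
where $C$ does not depend on $T$. This tends to zero as $T\to\infty$, uniformly in $\delta$.

Let $t_h/2<t\le t_h$. We have $\kappa\le e^{\lambda b}=\sqrt{t_h}$, so the last three terms of (7) are at most $\eta t$, $4\eta t$ and $2\eta(1+s_i^2)$. Also $d/r\le d'/(TL)$. Therefore
$$
A_i\le(1+\eta)\Big\{\frac t\delta\psi_i\Big(\frac{d'}{TL}\Big)+7\eta(t+s_i^2)\Big\}.
$$
Write $S=s_1^2+s_j^2$. By (1), the two rounded backlogs sum to at most $(1+2\eta)m$. Applying (5) at $T$ gives
$$
\sigma_1A_1+\sigma_jA_j\le(1+\eta)(1+2\eta)\rho t+C\eta(t+S)\le(\rho+C\eta)\max\{t,\sigma_-^2S\},
$$
with constants depending only on $\sigma_\pm$. The right side of (2) is at least $\max\{t,\sigma_-^2S\}$. If $\eta$ is small enough that $\limsup\rho+C\eta<1$, then (2) is impossible. ∎

### 3.2. The Asymptotic Validity

**Proof of Theorem 1(b).** Let $\rho\le\bar\rho<1$ for all small $\delta$. By Lemma 5, it suffices to show, for each fixed $T$, that with high probability (2) fails in every comparison with $r\le TL$. Take a small $\eta$, let $K$ be as in Lemma 4, and write $S=s_1^2+s_j^2$.

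First let $r\le Ka$. Lemma 1, applied to alternative 1 alone with $n=n_0$, gives $S\ge1/2$ with high probability. By Lemma 3,
$$
\sigma_1A_1+\sigma_jA_j\le\sigma_+\eta(2+S)\le5\sigma_+\eta S<\sigma_-^2S
$$
for small $\eta$. Thus (2) fails.

Now let $Ka\le r\le TL$. Combining (8), (1) and (5) gives
$$
\begin{aligned}
\sigma_1A_1+\sigma_jA_j&\le\sigma_j\sqrt{2t'}+\rho G_j(t')+C\sqrt\eta\,(1+S)\\
&\le t+U_j(t)-(1-\bar\rho)\sigma_-^2+C\sqrt\eta\,(1+S),
\end{aligned} \tag{9}
$$
where the constants depend only on $T$ and $\sigma_\pm$. The second line uses $G_j\ge\sigma_-^2$ and $t'+U_j(t')\le t+U_j(t)+\eta$. Since $s_1^2,s_j^2\ge1-\eta$, the right side of (2) is at least
$$
\max\{t+U_j(t)-2\sigma_+^2\eta,\ \sigma_-^2S\}.
$$
Put $S_0=2(T+2\sigma_+^2+1)/\sigma_-^2$. For sufficiently small $\eta$, the bound (9) is below the first entry of this maximum when $S\le S_0$, and below the second when $S>S_0$. Again (2) fails. ∎

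For bounded $k$ we need a Brownian estimate. It is the bound of Fabian (1974), with observation starting at an arbitrary time. We include the standard likelihood-ratio proof.

**Lemma 6.** *Let $Z$ be a Brownian motion with $Z(0)=0$, drift $1$ and variance $\nu/a$ per unit time, and let $U(t)=(\nu-t/2)_+$. For $0\le t_0<T$, let $E$ be the event that some $t\in[t_0,T]$ satisfies $Z(t)\le-U(t)$ and $Z(s)\le U(s)$ for all $s\in[t_0,t]$. Then $\mathbb P(E)\le e^{-a}/2$.*

*Proof.* Let $\tau=\inf\{t\ge t_0:|Z(t)|\ge U(t)\}$, so that $\tau\le\max\{t_0,2\nu\}$. The event $Z(\tau)=0$ is null, since it forces $Z$ to vanish at the fixed time $\max\{t_0,2\nu\}$. If $Z(\tau)>0$, then by the strong Markov property $Z$ almost surely exceeds $U$ at times arbitrarily soon after $\tau$, before it can reach $-U$. Hence $E\subset\{Z(\tau)<0\}$ almost surely.

On the latter event $Z(\tau)\le\tau/2-\nu$. The likelihood ratio with respect to zero drift therefore satisfies $\exp\{(a/\nu)(Z(\tau)-\tau/2)\}\le e^{-a}$. Under zero drift, the event has probability $1/2$ by symmetry. ∎

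We also use the following invariance principle (Prokhorov 1956). For a row-wise i.i.d. array with mean zero, variances tending to one and uniformly integrable squares, the normalized partial-sum process converges weakly, in the uniform metric on compact intervals, to standard Brownian motion.

**Proof of Theorem 1(a).** It suffices to argue along subsequences. By part (b), we may assume that $k$, and hence $a$, is constant. We may also assume that the $\sigma_i$ converge and that $n_0/L\to t_0\in[0,\infty]$. If $t_0=\infty$, Lemma 5 finishes the proof. Otherwise, fix $T>t_0$ and $j\ge2$.

The processes $W_i(t)=(\delta/a)\sum_{l\le tL}\zeta_{il}$ converge to independent Brownian motions with variance $1/a$ per unit time. For $i\in\{1,j\}$, let $q$ attain $\psi_i(m/(TL))$. Every admissible pair with $r\le TL$ satisfies
$$
\sum_{l\in F}\zeta_{il}\le\sum_{l\le r}\max\{\zeta_{il},-q\}+mq\le\sum_{l\le r}\zeta_{il}+\sum_{l\le TL}(-\zeta_{il}-q)_++mq .
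$$
After multiplication by $\delta/a$, the last two terms have total expectation at most
$$
\frac T\delta\psi_i\Big(\frac m{TL}\Big)\le\frac{\rho\,G_j(T)}{\sigma_-}\to0 .
$$
Thus $A_i\le W_i(t)+o_P(1)$ uniformly. With $Z^\delta(t)=t-\sigma_1W_1(t)-\sigma_jW_j(t)$, it follows that
$$
\Delta_r\ge Z^\delta(t)-o_P(1)\quad\text{uniformly over comparisons with }r\le TL. \tag{10}
$$

The averages $V_r=r^{-1}\sum_{l\le r}\zeta_{il}^2$ form a reverse martingale. Hence, by uniform integrability,
$$
\mathbb P\Big\{\sup_{r\ge n_0}|V_r-1|>\eta\Big\}\le\frac{\mathbb E|V_{n_0}-1|}\eta\to0 .
$$
Since $s_i^2\le rV_r/(|F|-1)$, this and Lemma 1 give $s_i^2=1+o_P(1)$ uniformly over admissible pairs. Consequently,
$$
B_r=U_j(t)+o_P(1)\quad\text{uniformly over comparisons}. \tag{11}
$$

Suppose that $j$ eliminates $1$ at a stage $r\le TL$. Then $r\ge n_0$ and $\Delta_r<-B_r$. The two alternatives were also compared at every stage $r'\in[n_0+m,r)$, and $j$ survived, so $\Delta_{r'}\le B_{r'}$. Both $n_0/L$ and $(n_0+m)/L$ tend to $t_0$.

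Use Skorokhod's representation to make $Z^\delta$ converge uniformly, and the errors in (10) and (11) vanish, almost surely. If these inequalities hold for infinitely many $\delta$, extract a convergent subsequence of the elimination times. Continuity then places the limiting path in the event $E$ of Lemma 6, with $\nu=\lim\nu_j$. Therefore
$$
\limsup\mathbb P\{j\text{ eliminates }1\text{ by stage }TL\}\le\frac{e^{-a}}2=\frac\alpha{k-1}.
$$
Sum over $j$, let $T\to\infty$, and apply Lemma 5. ∎

## 4. Sharpness of the Conditions

We call the replication times *ordinary* if the pairs $(X_{il},\Gamma_{il})$ are independent and, for each $i$, identically distributed in $l$. Their distribution may depend on $\delta$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that alternatives $2,\dots,k$ have a common output distribution with mean $\mu_1-\delta$, and that $n_0/L\to0$.*

*(a) If $k\to\infty$, $\sigma_1\le\sigma_2$ and $\liminf\rho>1$, then there are replication times for which $\mathrm{PCS}\to0$. If $\liminf\rho^\circ>1$, these times can be taken to be ordinary.*

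*(b) If $k=2$ and $\liminf\rho>0$, then there are ordinary replication times for which $\limsup\mathrm{PCS}<1-\alpha$.*

### 4.1. Construction of the Replication Times

Both claims concern the infimum of PCS over a class of replication times, so we may pass to subsequences along which $\sigma_1$ and $\sigma_2$ converge. We drop the subscript from $\nu_2,U_2,D_2,G_2$. Strict inequalities between bounded quantities refer to their limits. By (4), applied along subsequences, $m/a\to\infty$. Hence $n_0/a\to\infty$ as well, and $m=o(L)$.

In each part we shall choose constants $\theta,\beta,\eta_0>0$ and fractions $\varepsilon_1,\varepsilon_2\ge0$ such that
$$
(\varepsilon_1+\varepsilon_2)\theta L\le(1-\eta_0)m,\qquad\sigma_1p_1+\sigma_2p_2=\beta\delta,\qquad\text{where }p_i=\psi_i(\varepsilon_i). \tag{12}
$$
Put $R=\lfloor\theta L\rfloor$, and set $\varepsilon_j=\varepsilon_2$ and $p_j=p_2$ for $j>2$. Note that $\varepsilon_i\to0$ and $p_i=O(\delta)$.

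Let $q$ attain $\psi_i(\varepsilon_i)$. *Mark* replication $(i,l)$ if $-\zeta_{il}>q$. If $0<q<\infty$, also mark it on the event $-\zeta_{il}=q$ by an independent coin toss, so that the marking probability is exactly $\varepsilon_i$. This is possible because optimality of $q$ gives $\mathbb P(-\zeta_{il}>q)\le\varepsilon_i\le\mathbb P(-\zeta_{il}\ge q)$. If $q=0$, the marking probability is at most $\varepsilon_i$.

Let $\zeta'_{il}$ equal $0$ for a marked replication and $\zeta_{il}$ otherwise. Then $\mathbb E\zeta'_{il}=p_i$ and $\mathbb E(\zeta'_{il})^2\to1$, and these squares are uniformly integrable. Define
$$
W_i'(t)=\frac\delta a\sum_{l\le tL}(\zeta_{il}'-p_i).
$$

Given a possibly random index $J\ge2$, assign time $kR+1$ to the marked replications of alternatives $1$ and $J$, and time $1$ to all other replications. By Bernstein's inequality, except with probability $ke^{-cm}\to0$, every alternative $i$ has at most $\varepsilon_iR+\eta_0m/3$ marks among its first $R$ replications. By (12), at most $m-1$ slow replications are then started before stage $R$. Some processor is thus always running a unit-time replication. Stage $R$, or termination, is reached by time $kR$, before any slow replication finishes.

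Unit-time replications finish in order of dispatch. Hence, at each stage $r\le R$, every surviving $i$ has an index $r_i\in[r-m,r]$ such that $F_{ir}$ consists exactly of its unit-time replications in $[r_i]$. For $i\in\{1,J\}$ this gives
$$
A_i=\frac r{N_{ir}}\Big\{W_i'(r_i/L)+\frac{r_i}L\cdot\frac{p_i}\delta\Big\}, \tag{13}
$$
where $r/N_{ir}\to1$ and $r_i/L-t\to0$ uniformly over comparisons. For every other $i$, $F_{ir}=[r_i]$.

For $w,\eta>0$, call an alternative $j\ge2$ *lucky* if
$$
\sup_{t\le\theta}|W_j'(t)-wt|\le\eta\quad\text{and}\quad\sum_{l\le R}(\zeta_{jl}')^2\le(1+\eta)R .
$$

**Lemma 7.** *If $k\to\infty$ and $w^2\theta<2$, then with high probability some alternative is lucky.*

*Proof.* We use exponential tilting. Let $\mathbb Q$ have density $e^{w\delta x}\mathbf 1\{|x|\le1/\delta\}/M$ with respect to the law of $\zeta'=\zeta'_{j1}$. Uniform integrability gives
$$
\mathbb E[(\zeta')^2;|\zeta'|>1/\delta]=o(1),\qquad\mathbb E[|\zeta'|^3;|\zeta'|\le1/\delta]=o(1/\delta).
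$$
Taylor expansion therefore yields
$$
M=1+w\delta p_2+\tfrac12w^2\delta^2+o(\delta^2),\qquad\mathbb E_{\mathbb Q}\zeta'=p_2+w\delta+o(\delta),\qquad\mathbb E_{\mathbb Q}(\zeta')^2\to1 .
$$
The density is bounded, so the squares remain uniformly integrable under $\mathbb Q$.

Under the product measure $\mathbb Q^R$, the variance of $W_j'(\theta)$ is $O(1/a)\to0$. By Kolmogorov's maximal inequality and the weak law of large numbers, $j$ is lucky with any fixed tolerance $\eta'\le\eta$ with $\mathbb Q^R$-probability tending to one. On that event, the likelihood ratio of the original law to $\mathbb Q^R$ is
$$
M^R\exp\Big\{-w\delta\sum_{l\le R}\zeta_{jl}'\Big\}\ge\exp\big\{-a\big(w^2\theta/2+w\eta'+o(1)\big)\big\}.
$$
Choose $\eta'$ such that $w^2\theta/2+w\eta'<1$. Then $(k-1)\mathbb P\{j\text{ is lucky}\}\to\infty$, and independence across alternatives completes the proof. ∎

### 4.2. Failure above the Threshold

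**Proof of Theorem 2(a).** Let $t^*$ and $(d,e)$ attain the load. Since $\sigma_1\le\sigma_2$, we have $t^*\in[2\sigma_2^2,4\sigma_2^2]$, and we may assume that $t^*$ converges. Take $\theta$ slightly below its limit, and start from $\varepsilon_1=d/(t^*L)$ and $\varepsilon_2=e/(t^*L)$. Since $\liminf\rho>1$, we can scale these fractions down so that (12) holds with
$$
\theta<4\sigma_2^2,\qquad\beta\theta>G(\theta)=\theta+U(\theta)-\sigma_2\sqrt{2\theta}.
$$
Choose $w$ slightly below $\sqrt{2/\theta}$, so that
$$
(\beta+\sigma_2w)\theta>\theta+U(\theta),\qquad\sigma_2w\ge1/\sqrt2 . \tag{14}
$$
Fix a small $\eta$, and let $J$ be the first lucky alternative, or $2$ if there is none. The constants below do not depend on $\eta$.

By Kolmogorov's inequality, $\sup_{t\le\theta}|W_1'(t)|\to0$ in probability. Lemma 4, with $T=\theta$, covers all comparisons up to stage $R$ because $n_0/a\to\infty$. Using Lemma 7 and (13), with high probability all sample variances $s_i^2$ in these comparisons are at least $1-\eta$, and
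$$
A_J\ge wt-C\eta,\qquad\Delta_r\le-(\beta+\sigma_2w-1)t+C\eta, \tag{15}
$$
where $\Delta_r$ refers to the pair $(1,J)$. We show that $J$ survives long enough to eliminate alternative 1.

*Alternative 1 does not eliminate $J$.* By (14), $\beta+\sigma_2w-1>0$. For $t\le\sigma_1^2$, we have $B_r\ge\sigma_1^2(1/2-\eta)>C\eta\ge\Delta_r$. For $t>\sigma_1^2$, (15) gives $\Delta_r<0$. Both conclusions hold once $\eta$ is small.

*No other alternative $j$ eliminates $J$.* Apply Lemma 4 to the admissible pair $(r_j,[r_j])$, for which $d'=0$. Since $r/r_j\to1$, this gives $A_j\le\sqrt{2t}+C\sqrt\eta(1+s_j^2)$. Elimination of $J$ requires
$$
\sigma_2(A_j-A_J)>\sigma_2^2(s_j^2+s_J^2)-t/2 .
$$
For small $\eta$, the coefficient $C\sigma_2\sqrt\eta$ of $s_j^2$ on the left is less than $\sigma_2^2$. Using $s_j^2,s_J^2\ge1-\eta$, (14) and (15), we see that elimination would imply
$$
C\sqrt\eta>2\sigma_2^2-\frac t2-\sigma_2\sqrt{2t}+\frac t{\sqrt2}=\big(2\sigma_2-\sqrt t\big)\Big(\sigma_2-\frac{\sqrt2-1}2\sqrt t\Big).
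$$
The product is bounded away from zero on $[0,\theta]$, because $\theta<4\sigma_2^2$. This is a contradiction for small $\eta$.

*Alternative 1 is eliminated by stage $R$.* Since $J$ survives, the procedure cannot have selected alternative 1 earlier. If alternative 1 reaches stage $R$, it is compared with $J$, because $R-m\ge n_0$. The weak law and the definition of luck give $s_1^2,s_J^2\le1+2\eta$ at that stage, with high probability. Thus $B_R\le U(\theta)+C\eta$. By (14) and (15), $\Delta_R<-B_R$ for small $\eta$.

Finally, if $\liminf\rho^\circ>1$, we can take $\varepsilon_2=0$. Only alternative 1 then has marks, and the times are ordinary. ∎

**Proof of Theorem 2(b).** Take $J=2$, so that the times are ordinary, and fix $\theta>2\nu$. Since $D$ is nondecreasing, $D(\theta)\ge\rho\sigma_-^2$. By concavity, (12) can therefore be satisfied with $\eta_0=1/2$ and some $\beta\in(0,1)$.

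By (13) and the invariance principle, $\Delta_r$ converges, as a process in $t$, to a Brownian motion $Z$ with drift $v=1-\beta$ and variance $\nu/a$ per unit time. The proof of (11) did not use $\rho\to0$, so the boundary converges to $U$. Comparisons begin at a scaled time tending to zero.

Let $\tau$ be the first time at which $|Z|\ge U$. Almost surely $\tau<2\nu$, and $Z$ crosses the boundary immediately after $\tau$. Hence the probability that 2 eliminates 1 by stage $R$ converges to
$$
\mathbb P\{Z(\tau)<0\}=\mathbb E_0\Big[\exp\Big\{\frac a\nu\Big(vZ(\tau)-\frac{v^2\tau}2\Big)\Big\};\,Z(\tau)<0\Big],
$$
where $\mathbb E_0$ refers to zero drift. This expression is strictly decreasing in $v\ge0$. At $v=1$ it equals $e^{-a}/2=\alpha$, since $Z(\tau)=\tau/2-\nu$ on the event in question. For $v=1-\beta$ it therefore exceeds $\alpha$. ∎

### 4.3. The First-Stage Sample Size

**Proposition 1.** *Let all $\sigma_i=1$, let $\mu_j=\mu_1-\delta$ for $j\ge2$, and let $n_0\to\infty$.*

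*(a) For every $\gamma>0$ there are fixed two-point noise distributions such that, if $k=2$ and $m\ge\gamma n_0$, some ordinary replication times give $\mathrm{PCS}\to0$.*

*(b) There is a fixed symmetric noise distribution with variance one such that, if $m=1$ and $\limsup2n_0\log(1/\delta)/\log k<1$, then $\mathrm{PCS}\to0$.*

Both failures can occur with $\rho\to0$. This follows from (4) in part (b). In part (a), take $m=\lceil\gamma n_0\rceil$ and $n_0=\lceil\delta^{-1/2}\rceil$, and use $\psi_i(\varepsilon)\le C\varepsilon$.

*Proof.* (a) Let $p=\gamma/(4+4\gamma)$. Let each $\zeta_{il}$ equal $x=\sqrt{p/(1-p)}$ with probability $1-p$, and $-1/x$ otherwise. Put $R=n_0+m$. Give time $2R+1$ to the replications with negative $\zeta_{il}$, and time $1$ to the rest.

The expected number of slow replications in the first $R$ cycles is $2pR\le m/2$, so with high probability there are fewer than $m$. The first comparison then occurs by stage $R$, before any slow replication finishes. Both sample variances are zero and $\bar Y_2-\bar Y_1=2x-\delta>0$, so alternative 1 is eliminated.

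(b) Give the points $\pm c\,2^h$, $h\ge1$, probabilities proportional to $4^{-h}h^{-2}$, with $c$ chosen to make the variance one. A large atom $x$ then has probability $x^{-2-o(1)}$. Put $u=a/n_0$, so that $u\ge(2+\varepsilon)\log(1/\delta)$ eventually, for some $\varepsilon>0$. Choose an atom $x\in[3u/\delta,6u/\delta]$. The probability that the first $n_0$ noise values of a given alternative all equal $x$ is
$$
\exp\Big\{-(2+o(1))\,a\,\frac{\log u+\log(1/\delta)}u\Big\}\ge\exp\Big\{-a\Big(\frac2{2+\varepsilon}+o(1)\Big)\Big\}.
$$
With high probability, this happens for some $j\ge2$. At stage $n_0$ no replication is unfinished, and with high probability $S_1^2\le2$ and $|\bar Y_1-\mu_1|\le1$. Then $S_j^2=0$ and $\bar Y_j-\bar Y_1\ge x-2>2u/\delta$, so $j$ eliminates 1. ∎

## 5. The Critical Number of Processors

Suppose that all alternatives have the same fixed variance $\sigma^2$ and the same fixed noise distribution $\xi$. Define $m^*$ by Table 1.

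**Table 1.** Critical number of processors.

| Noise distribution | $m^*$ |
|---|---|
| Bounded, with $M=\operatorname{ess\,sup}\lvert\xi\rvert$ | $\dfrac{\sigma\log k}{M\delta}$ |
| Normal | $\dfrac{\sigma\log k}{\delta\sqrt{2\log(1/\delta)}}$ |
| Exponential, centered | $\dfrac{\sigma\log k}{\delta\log(1/\delta)}$ |

**Corollary 1.** *In this setting, suppose that Assumptions 1 and 2 hold and that $k\to\infty$.*

*(a) If $\limsup m/m^*<1$, then $\mathrm{PCS}\to1$ for all replication times.*

*(b) If $\liminf m/m^*>1$, $\mu_j=\mu_1-\delta$ for all $j\ge2$, and $n_0\delta^2/\log k\to0$, then $\mathrm{PCS}\to0$ for some replication times. In the normal and exponential cases these times can be ordinary.*

*If instead $\mathbb P(|\xi|>x)\asymp x^{-p}$ with $p>2$, the same conclusions hold with $m^*=C\delta^{-(p-2)/(p-1)}\log k$, where $C$ is sufficiently small in (a) and sufficiently large in (b).*

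*Proof.* The load is nondecreasing in $m$, so it suffices to evaluate it at $m=xm^*$ for constant $x>0$. Only $t\in[2\sigma^2,4\sigma^2]$ matters. For the entries of Table 1, $\varepsilon=m/(tL)=\delta^{1+o(1)}$ on this interval.

- For bounded noise, $\psi_i(\varepsilon)\le M\varepsilon$ for $i=1,2$, with asymptotic equality for at least one $i$.
- For normal noise, $\psi_1(\varepsilon)=\psi_2(\varepsilon)\sim\varepsilon\sqrt{2\log(1/\varepsilon)}$. By concavity, splitting $\varepsilon$ between the two alternatives gives at most $2\psi_1(\varepsilon/2)\sim\psi_1(\varepsilon)$.
- For exponential noise and small $\varepsilon$, $\psi_1(\varepsilon)=\varepsilon\log(1/\varepsilon)$ and $\psi_2(\varepsilon)\le\varepsilon$.

In each case $D_2(t)\to x\sigma^2$ uniformly on the interval. Since $\min G_2=G_2(2\sigma^2)=\sigma^2$, we obtain $\rho\to x$. In the last two cases $\rho^\circ\to x$ as well.

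For polynomial tails, $\psi_1(\varepsilon)+\psi_2(\varepsilon)\asymp\varepsilon^{1-1/p}$, so $\rho\asymp\delta^{-1}(m/L)^{1-1/p}$. The claims now follow from Theorems 1(b) and 2(a). ∎

In every case $m^*=o(L)$, so for $m$ of order $m^*$ there are first-stage sample sizes that satisfy all the hypotheses.

## 6. Conclusions and Future Work

Under Assumptions 1 and 2, the APS guarantee extends from fixed problems to problems whose size and degree of parallelism grow as $\delta\to0$. When $k\to\infty$, a load that stays below a constant less than one gives a PCS tending to one. In the setting of Theorem 2(a), this threshold is exact in the worst case over replication times. For the distributions in §5, the critical number of processors grows only logarithmically in $k$, and heavier tails reduce it.

Several questions remain open. Our results are asymptotic, assume an indifference zone, and do not reduce the sampling effort of APS. We have not treated the critical case $\rho\to1$, and for $k\to\infty$ we have not proved a converse when the best alternative is more variable than its competitors. Finally, the times in Theorem 2 depend on $\delta$ and concentrate the backlog on at most two alternatives. A fixed joint distribution of outputs and times may tolerate more processors, and its threshold remains to be found.
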